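\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\veta}{\bm{\eta}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\valpha}{\bm{\alpha}}
\newcommand{\eK}{\mathsf{K}}
\newcommand{\eE}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
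\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Random Fourier Features for the Gaussian Kernel:\\
Dimension-Free Bounds and Sharp Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avron, Kapralov, Musco, Musco, Velingker and Zandieh showed that about $n_\lambda=n/\lambda$ random Fourier features spectrally approximate an $n\times n$ kernel matrix with ridge parameter $\lambda$. For the Gaussian kernel they proved a matching lower bound on datasets of growing radius, and conjectured that it persists on bounded domains.

We improve the upper bound for this kernel and disprove the conjecture. In every dimension, if the data has radius $o(\sqrt{\log n_\lambda})$, then $s_\lambda\cdot n_\lambda^{o(1)}$ classical features suffice, where $s_\lambda$ is the statistical dimension. On a fixed ball the worst-case number is $n_\lambda^{(2+o(1))/\log\log n_\lambda}$. At radius $r\sqrt{\log n_\lambda}$ we determine the exact exponent of $n_\lambda$, in terms of elliptic integrals. In fixed dimension, $\Omega(n_\lambda)$ features become necessary at radius $\frac{1+o(1)}{\pi\sqrt2}\sqrt{\log n_\lambda}\,\log\log n_\lambda$. We also show that no data-oblivious change of the sampling distribution avoids an exponential dependence on the dimension. The upper bounds come from a tail inequality for the ridge leverage function, proved by reducing every dimension to one extremal problem in the complex plane.
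\end{abstract}

\section{Introduction}

Given points $\x_1,\dots,\x_n\in\RR^d$, responses $\mathbf y\in\RR^n$ and a kernel $k$, kernel ridge regression (KRR) solves the system $(\mK+\lambda\mI)\valpha=\mathbf y$, where $\mK_{ij}=k(\x_i,\x_j)$ and $\lambda>0$. A direct solution takes cubic time. The random Fourier features method of Rahimi and Recht~\cite{RR07} replaces $\mK$ by $\mZ\mZ^*$, where the $s$ columns of $\mZ$ are complex exponentials with random frequencies. The cost of the solve drops to $O(ns^2)$, so the value of the method depends on how small $s$ can be.

Avron et al.~\cite{AKM17} studied this question under the requirement
\begin{equation}\label{eq:spec}
(1-\Delta)(\mK+\lambda\mI)\preceq\mZ\mZ^*+\lambda\mI\preceq(1+\Delta)(\mK+\lambda\mI),
\end{equation}
which yields both risk bounds and preconditioners for KRR. Write $n_\lambda=n/\lambda$ and $s_\lambda=\Tr((\mK+\lambda\mI)^{-1}\mK)$. They proved that $O(\Delta^{-2}n_\lambda\log s_\lambda)$ features suffice, and that for the Gaussian kernel $\Omega(n_\lambda)$ are needed on certain datasets whose radius is at least of order $\log n_\lambda$. They conjectured that the upper bound is also tight on bounded domains~\cite[\S5]{AKM17}. On a fixed domain $s_\lambda$ is polylogarithmic in $n_\lambda$, and $O(s_\lambda\log s_\lambda)$ features suffice if they are drawn from the data-dependent ridge leverage distribution. The conjecture would therefore make the classical method wasteful by a factor $n_\lambda^{1-o(1)}$.

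We show that this factor is only $n_\lambda^{o(1)}$, and we determine how it grows with the radius $R$ of the data. All our results concern the Gaussian kernel.
\begin{itemize}
\item We give an upper bound for classical random Fourier features in terms of $n_\lambda$, $s_\lambda$ and $R$, with no dependence on $d$ (Theorem~\ref{thm:main}). For $R^2=o(\log n_\lambda)$ it replaces $n_\lambda$ by $s_\lambda n_\lambda^{o(1)}$. On a fixed domain it gives $n_\lambda^{(2+o(1))/\log\log n_\lambda}$, which disproves the conjecture (Corollary~\ref{cor:upper}).

\item We give matching lower bounds (Theorem~\ref{thm:lower}). The constant $2$ above is optimal. For $R=r\sqrt{\log n_\lambda}$ and $s_\lambda\le n_\lambda^{\beta+o(1)}$, the worst-case number of features is $n_\lambda^{\theta(r,\beta)+o(1)}$ for an explicit function $\theta$.

\item In fixed dimension we locate, with its leading constant, the radius at which $\Omega(n_\lambda)$ features become necessary:
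\begin{equation}\label{eq:Rstar}
R_*=\frac{1}{\pi\sqrt2}\sqrt{\log n_\lambda}\,\log\log n_\lambda .
\end{equation}
This is almost quadratically smaller than the radius used in~\cite{AKM17}.

\item The modified sampling scheme of~\cite{AKM17} has a cost exponential in $d$. We show that every data-oblivious sampling density has such a cost up to $d\approx\log n_\lambda$, even on collinear data. For $d\gg\log n_\lambda$, none improves the classical exponent on such data (Theorem~\ref{thm:modified}).
\end{itemize}

\section{Preliminaries}

\subsection{Setup and Notation}

Lengths are measured in units of the bandwidth, so $k(\x,\x')=\exp(-\|\x-\x'\|^2/2)$. Norms of vectors are Euclidean and norms of matrices are spectral. A dataset has \emph{radius at most $R$} if it lies in a Euclidean ball of radius $R$. Translating the data changes neither $\mK$ nor $\mZ\mZ^*$, so we center the ball at the origin. The standard Gaussian measure on $\RR^d$ is $\gamma$, and its density is $p$. Logarithms are natural, and
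\[
N\equiv\log n_\lambda .
\]
Asymptotic statements refer to $n_\lambda\to\infty$. Since $\Tr\mK=n$, we always have $s_\lambda<n_\lambda$.

\subsection{Random Fourier Features}

Let $\z(\veta)\in\CC^n$ have entries $e^{-i\x_j^T\veta}$, so that $\mK=\int\z(\veta)\z(\veta)^*d\gamma(\veta)$. Given a positive density $q$ and independent samples $\veta_1,\dots,\veta_s$ from it, \emph{modified} random Fourier features use
\[
\mZ\mZ^*=\frac1s\sum_{l=1}^s\frac{p(\veta_l)}{q(\veta_l)}\z(\veta_l)\z(\veta_l)^* .
\]
The \emph{classical} method is the case $q=p$. The ridge leverage function of~\cite{AKM17} is $p(\veta)\kappa(\veta)$, where
\begin{equation}\label{eq:kappa}
\kappa(\veta)\equiv\|(\mK+\lambda\mI)^{-1/2}\z(\veta)\|^2
=\max_{\valpha\ne0}\frac{|\z(\veta)^*\valpha|^2}{\valpha^*(\mK+\lambda\mI)\valpha}.
\end{equation}
As observed there, $\kappa\le n_\lambda$ on $\RR^d$ and $\int\kappa\,d\gamma=s_\lambda$.

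We say that \emph{$S$ features suffice} if, for all fixed $\Delta\in(0,1/2]$ and $\rho\in(0,1)$ and all large $n_\lambda$, every $s\ge S$ gives~\eqref{eq:spec} with probability at least $1-\rho$. We say that \emph{$S$ features are needed} if the probability of~\eqref{eq:spec} with $\Delta=1/2$ tends to zero uniformly over $s\le S$.

\subsection{Related Work}

The closest work is~\cite{AKM17}. We take from it the leverage function, the matrix Bernstein argument, and the idea of testing a grid at the largest sampled frequency. Leverage functions for integral operators were studied by Bach~\cite{Bach17}. Rudi and Rosasco~\cite{RR17} and Li et al.~\cite{LTOS19} prove learning rates for random features; their general bounds for classical sampling also scale with $n_\lambda$, in our normalization. We know of no earlier improvement of this dependence for classical features under~\eqref{eq:spec}.

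Better bounds are known for other algorithms. Erd\'elyi, Musco and Musco~\cite{EMM20} give a modified density that needs $\mathrm{poly}(s_\lambda)$ features for one-dimensional data of any radius. They remark that extensions would likely be exponential in $d$, and Theorem~\ref{thm:modified} confirms this. Ming and Yu~\cite{MY26} obtain approximation rates from leverage sampling and from uniform sampling on growing frequency windows. Outside Fourier features, the sketch of Ahle et al.~\cite{AKK20} has dimension $s_\lambda\,\mathrm{poly}(R,\log n_\lambda)$, and Nystr\"om sampling~\cite{MM17} attains $O(s_\lambda\log s_\lambda)$ by adapting to the data. These two bounds are smaller than ours. Theorem~\ref{thm:modified} shows that oblivious Fourier sampling cannot attain them in high dimension.

Our tools have several precedents. Hampton and Doostan~\cite{HD15} use a truncated leverage function to analyze least squares with Hermite polynomials, obtaining bounds exponential in the degree. Mei, Misiakiewicz and Montanari~\cite{MMM22} analyze random features under hypercontractivity assumptions. The extremal function of \S\ref{sec:extremal} is a band-limited analogue of those in weighted potential theory~\cite{ST97}, and we compute it by the usual Cauchy integral method. Our reduction to the plane uses F\"ollmer's drift~\cite{Fol85}, as presented by Lehec~\cite{Leh13}. Eldan and Lee~\cite{EL18} derived Gaussian tail bounds by perturbing this drift. Here we multiply it by a complex parameter.

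\section{The Leverage Profile}

Our bounds are expressed through one function. For $0<a<b$, let $\eK,\eE$ be the complete elliptic integrals of the first and second kind with modulus $\mu=a/b$. Let $\eK',\eE'$ be those with modulus $\mu'=\sqrt{1-\mu^2}$.

\begin{defn}\label{def:profile}
For $R,L>0$, let $0<a<b$ solve
\begin{equation}\label{eq:ab}
\pi R=b(\eK-\eE),\qquad \pi L=a^2\eK\eK'-b^2(\eK-\eE)\eE'.
\end{equation}
Put $A=A(R,L)=a^2/2$, $B=b^2/2$ and $\Gamma=A\eK/(\eK-\eE)$. The \emph{leverage profile} is
\[
V_{R,L}(\ell)=\frac R{\sqrt2}\int_A^B\frac{\min(\ell,m)\,(\Gamma-m)}{m^{3/2}\sqrt{(m-A)(B-m)}}\,dm,\qquad \ell\ge0 .
\]
\end{defn}

We will see that $\kappa/s_\lambda$ exceeds $e^{V_{R,L}(\ell)}$ with probability at most $e^{-\ell}$, where $L=\log(n_\lambda/s_\lambda)$. The following properties are proved in Appendix~\ref{app:extremal}.

\begin{prop}\label{prop:profile}
The system~\eqref{eq:ab} has a unique solution, which depends continuously on $(R,L)$. The function $V=V_{R,L}$ satisfies the following.
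\begin{enumerate}
\item[(i)] $V$ is nondecreasing, $V(\ell)=\ell$ for $\ell\le A$, and $V(\ell)=L$ for $\ell\ge B$. For $\ell\ge A$ we have $V'(\ell)\le A/\ell$, and hence $V(\ell)\le A\log(e\ell/A)$.
\item[(ii)] For $A\le\ell\le B$ we have $\ell-V(\ell)\ge\frac4{3\pi}(\ell-A)^{3/2}(B-A)^{-1/2}$.
\item[(iii)] $V$ and $A$ are nondecreasing in $R$ and $L$, and $V$ is continuous in $(R,L)$ uniformly in $\ell$. For $c>0$ we have $V_{cR,c^2L}(c^2\ell)=c^2V_{R,L}(\ell)$ and $A(cR,c^2L)=c^2A(R,L)$.
\item[(iv)] If $R^2/L\to0$, then $A\sim2L/\log(L/R^2)$. If $R^2/L\to\infty$, then
\[
L-A\sim\tfrac12(B-A)\sim8e^{-2}L\exp\big(-\pi\sqrt2\,R/\sqrt L\big).
\]
\end{enumerate}
\end{prop}

By (i), $\ell-V(\ell)$ vanishes on $[0,A]$ and then increases strictly to infinity. For $r>0$ and $0\le\beta<1$ we may therefore define $\theta(r,\beta)$ as the largest solution of
\[
\theta=\beta+V_{r,1-\beta}(\theta).
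\]
In particular $\theta(r,0)=A(r,1)$. This lies strictly between $0$ and $1$, and tends to these limits as $r\to0$ and $r\to\infty$ respectively.

\section{Upper Bound for Classical Random Fourier Features}

The bound of~\cite{AKM17} uses only the maximum of $\kappa$. We use its distribution, which is controlled by Theorem~\ref{thm:tail} in \S\ref{sec:leverage}. We first recall the concentration inequality.

\begin{lem}[{\cite[Lemma 7]{AKM17}, after \cite{Tro15}}]\label{lem:bernstein}
Let $\mY_1,\dots,\mY_s$ be independent copies of a Hermitian random matrix $\mY$ with $\|\mY\|\le T$ and $\EE\mY^2\preceq T\mM$, where $\|\mM\|=1$. For $t\ge\sqrt{T/s}+2T/(3s)$,
\[
\Pr\Big(\Big\|\frac1s\sum_l\mY_l-\EE\mY\Big\|\ge t\Big)\le8\Tr(\mM)\exp\Big(\frac{-st^2}{2T(1+2t/3)}\Big).
\]
\end{lem}

\begin{thm}\label{thm:main}
Consider a dataset of radius at most $R$ in any dimension. Let $\max(s_\lambda,1)\le\bar s<n_\lambda$ and $L=\log(n_\lambda/\bar s)$. Let $0<\Delta\le1/2$ and $0<\rho<1$. Suppose that $S\ge1$ satisfies
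\begin{equation}\label{eq:cond}
S\ \ge\ 10\,\Delta^{-2}\,\ell\cdot\bar s\,e^{V_{R,L}(\ell)},\qquad\text{where }\ell=\log(2S/\rho).
\end{equation}
Then any number $s\ge S$ of classical random Fourier features gives~\eqref{eq:spec} with probability at least $1-\rho$.
\end{thm}

\begin{proof}
Write $V=V_{R,L}$. Condition~\eqref{eq:cond} is equivalent to
\begin{equation}\label{eq:logcond}
\ell-V(\ell)-\log\ell\ \ge\ \log\bar s+\log\frac{20}{\rho\Delta^2}.
\end{equation}
As $\ell\ge\log2$, it forces $\ell-V(\ell)\ge1$, and so $\ell\ge A+1$. In this range the left side of~\eqref{eq:logcond} has derivative at least $1-(A+1)/\ell\ge0$. The condition thus persists when $S$ increases, and we may assume $S=s$.

Put $T=\bar se^{V(\ell)}$, so that $T/s\le\Delta^2/(10\ell)$. For $\veta\sim\gamma$ let
\[
\mY^\circ=(\mK+\lambda\mI)^{-1/2}\z(\veta)\z(\veta)^*(\mK+\lambda\mI)^{-1/2},\qquad
\mY=\mY^\circ\,\mathbf 1[\kappa(\veta)\le T].
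\]
Then $\|\mY^\circ\|=\kappa(\veta)$, and~\eqref{eq:spec} says that the average of $s$ copies of $\mY^\circ$ is within $\Delta$ of $\EE\mY^\circ$. Theorem~\ref{thm:tail} states that
\begin{equation}\label{eq:tailuse}
\Pr\big(\kappa>\bar se^{V(m)}\big)\le e^{-m}\qquad\text{for all }m\ge0 .
\end{equation}
Hence truncation affects none of the samples, except with probability $se^{-\ell}=\rho/2$.

Next we bound the change in the mean. By~\eqref{eq:tailuse}, the decreasing rearrangement of $\kappa$ at the point $e^{-m}$ is at most $\bar se^{V(m)}$. Also $V(m)\le V(\ell)+(m-\ell)A/\ell$ for $m\ge\ell$. Therefore
\[
\|\EE\mY^\circ-\EE\mY\|\le\EE\big[\kappa\,\mathbf 1[\kappa>T]\big]
\le\bar s\int_\ell^\infty e^{V(m)-m}dm
\le\frac{\ell\,Te^{-\ell}}{\ell-A}\le\frac{\ell T\rho}{2s}\le\frac{\Delta^2}{20}.
\]

Finally, $\EE\mY^\circ$ has norm at most $1$ and trace $s_\lambda$. Let $\mM$ be obtained from it by raising the top eigenvalue to $1$. Then $\EE\mY^2\preceq T\,\EE\mY^\circ\preceq T\mM$ and $\Tr\mM\le2\bar s$. Lemma~\ref{lem:bernstein} applies with $t=\Delta/2$, because $T/s\le\Delta^2/10$. The average of the truncated matrices is thus within $\Delta/2$ of $\EE\mY$, except with probability
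\[
16\bar s\exp\Big(-\frac{s\Delta^2}{10T}\Big)\le16\bar se^{-\ell}=\frac{8\bar s\rho}{s}\le\frac\rho2 .
\]
The two failure probabilities sum to at most $\rho$, and the two errors to at most $\Delta$.
\end{proof}

Since $V\le L$, the factor $\bar se^{V(\ell)}$ never exceeds $n_\lambda$. Up to the logarithmic factor, Theorem~\ref{thm:main} therefore contains the Gaussian case of~\cite[Theorem 9]{AKM17}. The next corollary, proved in Appendix~\ref{app:cor}, quantifies the improvement.

\begin{cor}\label{cor:upper}
Fix $\eps\in(0,1)$, and consider classical random Fourier features on datasets of radius at most $R$.
\begin{enumerate}
\item[(a)] If $R^2=o(N)$, then $\max(s_\lambda,1)\cdot n_\lambda^{o(1)}$ features suffice, uniformly in $d$. If also $d=O(N)$, then $n_\lambda^{o(1)}$ features suffice.
\item[(b)] If $R$ is fixed and $d=o(N/\log N)$, then $n_\lambda^{(2+\eps)/\log\log n_\lambda}$ features suffice.
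\item[(c)] Fix $r>0$ and $0\le\beta<1$. If $R\le r\sqrt N$ and $s_\lambda\le n_\lambda^{\beta+o(1)}$, then $n_\lambda^{\theta(r,\beta)+\eps}$ features suffice, uniformly in $d$.
\item[(d)] If $d$ is fixed and $R\le(1-\eps)R_*$, then $n_\lambda\exp(-N^\eps/2)$ features suffice.
\end{enumerate}
\end{cor}

\begin{rem}
The lower bound of~\cite{AKM17} is stated for cubes, under hypotheses that imply $d=o(N)$. In these dimensions a cube of fixed side has $R^2=o(N)$. By (a), the conjectured extension to fixed cubes fails throughout that range.
\end{rem}

\begin{rem}
The risk bound of~\cite[Lemma 2]{AKM17} applies whenever~\eqref{eq:spec} holds. On a fixed domain with $n_\lambda\le n^{O(1)}$, the unmodified algorithm of Rahimi and Recht therefore attains it in time $n^{1+o(1)}$. The earlier feature count gives time of order $n\cdot n_\lambda^2$, up to logarithms.
\end{rem}

\section{Lower Bounds for Classical Random Fourier Features}

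Parts (b), (c) and (d) of Corollary~\ref{cor:upper} each have a converse.

\begin{thm}\label{thm:lower}
Fix $\eps\in(0,1)$ and let $\lambda\ge1$. In each case below there is a dataset of $n$ points on which the stated number of classical random Fourier features is needed.
\begin{enumerate}
\item[(a)] For fixed $R>0$, a dataset in $[-R,R]$ that needs $n_\lambda^{(2-\eps)/\log\log n_\lambda}$ features.
\item[(b)] For fixed $r>0$ and $0\le\beta<1$, a dataset of radius at most $r\sqrt N$ with $s_\lambda\le n_\lambda^{\beta+o(1)}$ that needs $n_\lambda^{\theta(r,\beta)-\eps}$ features. It is one-dimensional if $\beta=0$.
\item[(c)] A one-dimensional dataset of radius at most $(1+\eps)R_*$ that needs $c_\eps n_\lambda$ features, where $c_\eps>0$ depends only on $\eps$.
\end{enumerate}
\end{thm}

The proof appears in Appendix~\ref{app:lower} and uses two obstructions. In the first, some vector has almost all of its energy at frequencies that are never sampled, which violates the left inequality in~\eqref{eq:spec}. In the second, one sampled frequency has $\kappa\ge2s$, which violates the right inequality.

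\section{Lower Bound for Modified Sampling}

In fixed dimension and at polylogarithmic radius, the modified density of~\cite{AKM17} needs only polylogarithmically many features. This advantage disappears as the dimension grows, for every choice of density.

\begin{thm}\label{thm:modified}
Fix $\eps\in(0,1)$. Let $\lambda\ge1$, $\eps\le R\le N$ and $d\ge1$. Let $q$ be any positive density on $\RR^d$, possibly depending on $n$, $\lambda$ and $R$. There are $n$ collinear points of radius at most $R$, with $s_\lambda=O(R^2+N)$, on which
\[
\frac1N\exp\left(\frac{(1-\eps)A(R,N)}{\big(1+\sqrt{2N/d}\,\big)^2}\right)
\]
features sampled from $q$ are needed.
\end{thm}

For $R=\sqrt N$ and $d\le N$ the bound is $e^{\Omega(d)}/N$, although $s_\lambda=O(N)$. For $d/N\to\infty$ it matches Corollary~\ref{cor:upper}(c) with $\beta=0$. In that regime the classical density has the best exponent among all data-oblivious densities. The proof, also in Appendix~\ref{app:lower}, places a one-dimensional example along a random direction.

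\section{Bounding the Ridge Leverage Function}\label{sec:leverage}

The function $\kappa$ extends to complex frequencies, where its growth is limited by the radius of the data. On real frequencies it is limited by its maximum and by its Gaussian mean. We show that these constraints determine how heavy its tail can be.

\subsection{Extremal Characterization}\label{sec:extremal}

Call a subharmonic function $w$ on $\CC$ \emph{$(R,L)$-admissible} if
\[
w(x)\le x^2/2\quad\text{and}\quad w(x+iy)\le L+2R|y|\qquad\text{for all }x,y\in\RR .
\]
Write $Q(x)=\min(x^2/2,L)$. The following lemma is proved in Appendix~\ref{app:extremal}.

\begin{lem}\label{lem:extremal}
There is a largest $(R,L)$-admissible function $U=U_{R,L}$. It is continuous, and for all real $x,y$,
\[
U(x)=V_{R,L}(x^2/2),\qquad U(x+iy)\le Q(x)+(2R+\sqrt L)|y| .
\]
\end{lem}

\subsection{Bounding the Leverage Function: Upper Bound}

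To pass from $\CC^d$ to $\CC$ we average over a random complex line, supplied by the following known result. Here $\KL$ denotes relative entropy.

\begin{lem}[F\"ollmer]\label{lem:follmer}
Let $\nu$ be a probability measure on $\RR^d$ with $\KL(\nu\|\gamma)=h<\infty$. There are jointly distributed random vectors $G\sim\gamma$ and $Y$ in $\RR^d$ such that $G+Y\sim\nu$, $\EE\|Y\|^2\le2h$, and
\[
\KL\big(\mathrm{law}(G+xY)\,\|\,\gamma\big)\le x^2h\qquad\text{for every }x\in\RR .
\]
\end{lem}

\begin{proof}
Apply~\cite[Theorem 2]{Leh13} to Wiener measure reweighted by $d\nu/d\gamma$ at time $1$. It gives a Brownian motion $(W_t)$ and an adapted process $(v_t)$ with $W_1+\int_0^1v_t\,dt\sim\nu$ and $\EE\int_0^\infty\|v_t\|^2dt=2h$. Take $G=W_1$ and $Y=\int_0^1v_t\,dt$. By~\cite[Proposition 1]{Leh13}, adding any adapted drift to a Brownian motion produces a law whose relative entropy is at most half the expected energy of the drift. Apply this to $xv_t$, and project to time $1$.
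\end{proof}

\begin{thm}\label{thm:tail}
Consider a dataset of radius at most $R$ in any dimension. Let $s_\lambda\le\bar s<n_\lambda$ and $L=\log(n_\lambda/\bar s)$. For every $\ell\ge0$,
\[
\gamma\big\{\veta:\ \kappa(\veta)>\bar s\,e^{V_{R,L}(\ell)}\big\}\le e^{-\ell}.
\]
\end{thm}

\begin{proof}
The map $\z$ is entire on $\CC^d$ and never vanishes. Hence
\[
u=\log\big(\|(\mK+\lambda\mI)^{-1/2}\z\|^2/\bar s\big)
\]
is continuous and plurisubharmonic, and it equals $\log(\kappa/\bar s)$ on $\RR^d$. The entries of $\z(\veta+i\vxi)$ have modulus $e^{\x_j^T\vxi}$, and $\lambda\mI\preceq\mK+\lambda\mI\preceq(n+\lambda)\mI$. So
\begin{equation}\label{eq:growth}
\log\frac{n}{(n+\lambda)\bar s}-2R\|\vxi\|\le u(\veta+i\vxi)\le L+2R\|\vxi\|,
\qquad\int_{\RR^d} e^u\,d\gamma\le1 .
\end{equation}

Write $V=V_{R,L}$. Suppose that $\{\veta\in\RR^d:u(\veta)>V(\ell)\}$ has Gaussian measure $e^{-h}$ with $h<\ell$. Since $V(\ell)\ge0$ and $\int e^ud\gamma\le1$, we have $h>0$. Let $\nu$ be $\gamma$ conditioned on this set, so that $\KL(\nu\|\gamma)=h$. Take $G,Y$ from Lemma~\ref{lem:follmer} and define
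\[
w(\zeta)=\EE\,u\Big(G+\frac{\zeta}{\sqrt{2h}}\,Y\Big),\qquad\zeta\in\CC .
\]
By~\eqref{eq:growth} and dominated convergence, $w$ is finite and continuous. The integrand is subharmonic in $\zeta$, so $w$ is subharmonic by Fubini's theorem.

We check that $w$ is admissible. Since $\EE\|Y\|\le\sqrt{2h}$, the upper bound in~\eqref{eq:growth} gives $w(x+iy)\le L+2R|y|$. For real $x$, let $\nu_x$ be the law of $G+xY/\sqrt{2h}$. The variational inequality for relative entropy gives
\[
w(x)=\int u\,d\nu_x\le\KL(\nu_x\|\gamma)+\log\int e^u\,d\gamma\le x^2/2 .
\]
Lemma~\ref{lem:extremal} now yields $w\le U_{R,L}$, and so
\[
V(\ell)<\int u\,d\nu=w(\sqrt{2h})\le V(h)\le V(\ell),
\]
a contradiction.
\end{proof}

\subsection{Bounding the Leverage Function: Lower Bound}

The same profile is nearly attained in one dimension. By the \emph{grid of radius $R$} we mean the midpoints $x_1,\dots,x_n$ of the partition of $[-R,R]$ into $n$ equal intervals $I_1,\dots,I_n$.

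\begin{thm}\label{thm:grid}
For every $\eps\in(0,1)$ there are $c,C>0$ such that the following hold for the grid of radius $R$, whenever $\lambda\ge1$, $N\ge C$ and $\eps\le R\le N$.
\begin{enumerate}
\item[(i)] For all $1\le L\le N$ and $|t|\le N$,
\[
\kappa(t)\ge c\,(1+\sqrt N/R)^{-4}\min(R,e^{N-L})\,\exp V_{(1-\eps)R,L}(t^2/2).
\]
\item[(ii)] Let $t_0=\sqrt{2(1-\eps)A(R,N)}$. There is $\valpha\in\CC^n$ with $\valpha^*\mK\valpha=1$ and
\[
\lambda\|\valpha\|^2+\int_{|\eta|\le t_0}|\z(\eta)^*\valpha|^2d\gamma(\eta)\le CN^{-2}.
\]
\end{enumerate}
\end{thm}

\paragraph{Proof outline (the full proof is in Appendix~\ref{app:grid}).}
We construct an entire function $f$ for which $|f|^2$ equals $e^U$ at $t$, is not much larger than $e^Q$ elsewhere on the real line, and decays away from $t$. The growth bound on $U$ makes $f$ band-limited to $[-R,R]$. Discretizing its Fourier transform gives a test vector for~\eqref{eq:kappa}. For (ii) we place the peak at the last point where $U(t)=t^2/2$.

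\subsection{Bounding the Statistical Dimension}

We also need the standard estimate obtained by truncating the Taylor expansion of the kernel (see~\cite{CKS11} for this expansion).

\begin{lem}\label{lem:sd}
For a dataset of radius at most $R$ in $\RR^d$ and any integer $m\ge1$,
\[
s_\lambda\le\binom{m+d}{d}+n_\lambda\Big(\frac{eR^2}m\Big)^m .
\]
In particular, $m=\lceil e^2R^2+N\rceil$ gives $s_\lambda=O((R^2+N)^d)$ for fixed $d$.
\end{lem}

\begin{proof}
Write $k(\x,\x')=e^{-\|\x\|^2/2}e^{-\|\x'\|^2/2}\sum_j(\x^T\x')^j/j!$. The terms with $j<m$ form a positive semidefinite matrix $\mK_0$ of rank at most $\binom{m+d}d$. The remainder $\mK-\mK_0$ is positive semidefinite, with diagonal entries at most $R^{2m}/m!\le(eR^2/m)^m$. Now use $s_\lambda\le\Tr((\mK_0+\lambda\mI)^{-1}\mK_0)+\Tr(\mK-\mK_0)/\lambda$.
\end{proof}

\section{Conclusions}

For the Gaussian kernel, the cost of sampling Fourier features without leverage information is governed by $R^2/\log n_\lambda$. When this ratio tends to zero, the classical method is within a factor $n_\lambda^{o(1)}$ of leverage sampling in every dimension. When it tends to infinity, $n_\lambda^{1-o(1)}$ features can be needed on a line. The exponent $\theta$ describes the transition.

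Our upper and lower bounds match in the exponent and in the leading constant of the critical radius. They do not determine the number of features up to a constant factor. The proof of Theorem~\ref{thm:tail} also relies on the frequencies being Gaussian, and we leave open the corresponding profiles for other kernels.

\appendix

\section{Proofs of Proposition~\ref{prop:profile} and Lemma~\ref{lem:extremal}}\label{app:extremal}

We start from arbitrary $0<a<b$ and define $R,L$ by~\eqref{eq:ab}. In \S\ref{app:param} we show that every pair $R,L>0$ arises exactly once.

\subsection{Construction of the Extremal Function}

On the upper half-plane let $P(\zeta)=\sqrt{\zeta^2-a^2}\sqrt{b^2-\zeta^2}$, with both roots positive on $(a,b)$. Its boundary values are $i|P|$ on $(-a,a)$, $\pm|P|$ on $\pm(a,b)$, and $-i|P|$ for $|x|>b$. At infinity, $P=-i\zeta^2+O(1)$.

Let $\psi(\zeta)=\zeta/\sqrt{b^2-\zeta^2}$. Let $\omega$ be the arcsine law on $[-a,a]$, which satisfies $\int(\zeta-t)^{-1}d\omega(t)=(\zeta^2-a^2)^{-1/2}$. Put
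\[
J(\zeta)=\int\frac{\psi(t)}{\zeta-t}\,d\omega(t)=\int\frac{t\psi(t)}{\zeta^2-t^2}\,d\omega(t),\qquad
J_1(\zeta)=\int\frac{\psi(\zeta)-\psi(t)}{\zeta-t}\,d\omega(t),
\]
and
\begin{equation}\label{eq:g}
g=PJ=\zeta-PJ_1 .
\end{equation}
The function $J$ is holomorphic off $[-a,a]$ and positive for real $|x|>a$. The function $J_1$ is holomorphic across $(-b,b)$, and positive there because $\psi$ is increasing. So $g$ is continuous on the closed upper half-plane, and on the real line:
\begin{itemize}
\item for $|x|\le a$, $\re g=x$ and $\im g\le0$;
\item for $a<|x|<b$, $g$ is real and odd, and has the sign of $x$;
\item for $|x|\ge b$, $\re g=0$ and $\im g\le0$.
\end{itemize}
The substitution $t=a\sin\phi$ gives
\[
\int t\psi(t)\,d\omega=\frac{2b}\pi(\eK-\eE)=2R,\qquad J_1(0)=\frac{2\eK}{\pi b}.
\]
Hence $J=2R\zeta^{-2}+O(\zeta^{-4})$ and $g=-2iR+O(\zeta^{-2})$ at infinity.

Define $U(\zeta)=\re\int_0^\zeta g$ on the closed upper half-plane, and extend it by $U(\bar\zeta)=U(\zeta)$. It is continuous, and its distributional Laplacian is the measure $-2\im g(x)\,dx\ge0$ on $\RR$. Thus $U$ is subharmonic on $\CC$ and harmonic off
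\[
\Sigma=[-a,a]\cup\{x\in\RR:|x|\ge b\}.
\]
Moreover $U(x+iy)-2R|y|$ is bounded. On the real line $U$ is even, equals $x^2/2$ on $[-a,a]$, and is constant for $|x|\ge b$. For $a<x<b$, the inequality $b^2-x^2\le b^2-t^2$ gives
\begin{equation}\label{eq:slope}
0<U'(x)=g(x)\le\sqrt{x^2-a^2}\int\frac{t^2\,d\omega(t)}{x^2-t^2}=x-\sqrt{x^2-a^2}\le\frac{a^2}x .
\end{equation}

\subsection{Identifying the Profile}

Let $H=P\cdot(g-\zeta g')$. The two formulas in~\eqref{eq:g} give
\[
H=P^2(J-\zeta J')-\tfrac\zeta2(P^2)'J=-P^2(J_1-\zeta J_1')+\tfrac\zeta2(P^2)'J_1 .
\]
As $P^2$ is a real polynomial, $H$ extends holomorphically across the whole real axis and is real there. By reflection it is entire. The first expression is $-2R\zeta^2+O(1)$ at infinity, and the second gives $H(0)=a^2b^2J_1(0)=2a^2b\eK/\pi=4R\Gamma$. By Liouville's theorem,
\[
H(\zeta)=4R\Gamma-2R\zeta^2 .
\]
The substitution $x^2=b^2(1-\mu'^2\sin^2\phi)$ gives $\int_a^bdx/P=\eK'/b$ and $\int_a^bx^2dx/P=b\eE'$. Integrating by parts, with $g(a)=a$ and $g(b)=0$,
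\[
2U(b)=a^2+2\int_a^bg\,dx=\int_a^b(g-xg')\,dx=\int_a^b\frac HP\,dx=\frac{2a^2\eK\eK'}\pi-2Rb\eE'=2L .
\]
In particular $L>0$. With~\eqref{eq:slope}, this shows that $0\le U\le Q$ on $\RR$ and $U=Q$ on $\Sigma$.

Set $V(\ell)=U(\sqrt{2\ell})$. Its derivative is continuous, equals $1$ on $[0,A]$, and vanishes on $[B,\infty)$. For $m=x^2/2\in(A,B)$ we have $V'(m)=g(x)/x$, and so
\[
-V''(m)=\frac{H(x)}{x^3P(x)}=\frac R{\sqrt2}\cdot\frac{\Gamma-m}{m^{3/2}\sqrt{(m-A)(B-m)}} .
\]
Integrating twice gives the formula of Definition~\ref{def:profile}. Part (i) of the proposition follows from~\eqref{eq:slope}.

Since $\eK-\eE<\mu^2\eK$, we have $\Gamma>B$. Thus $-V''$ is a probability density on $[A,B]$, equal to the arcsine density times a decreasing function. Its distribution function therefore dominates that of the arcsine law:
\[
1-V'(m)\ge\frac2\pi\arcsin\sqrt{\frac{m-A}{B-A}}\ge\frac2\pi\sqrt{\frac{m-A}{B-A}} .
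\]
Integrating from $A$ to $\ell$ proves (ii).

\subsection{Extremality}

On the upper half-plane, the bounded harmonic function $U-2Ry$ is the Poisson integral of its boundary values. These are at most $Q\le L$, so $U$ is admissible. We also have $Q(x+h)+Q(x-h)-2Q(x)\le\min(h^2,2L)$. Hence for $y>0$,
\[
U(x+iy)-2Ry-Q(x)\le\frac y\pi\int_0^\infty\frac{\min(h^2,2L)}{h^2+y^2}\,dh\le\frac{2\sqrt{2L}}\pi\,y\le\sqrt L\,y .
\]

Let $w$ be admissible. Then $w-U$ is subharmonic and bounded above on $\CC\setminus\Sigma$. Its upper limit at each point of $\Sigma$ is at most $0$, because $w\le Q=U$ there. The maximum principle for subharmonic functions that are bounded above allows one exceptional boundary point, here $\infty$, when the boundary is not polar~\cite[Theorem 3.6.9]{Ran95}. So $w\le U$. This proves Lemma~\ref{lem:extremal} for the pair $(R,L)$.

\subsection{Dependence on the Parameters}\label{app:param}

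As $\mu\to0$ we have $\eK\to\pi/2$, $\eK-\eE\sim\pi\mu^2/4$, $\eK'\sim\log(1/\mu)$ and $\eE'\to1$. So $R\sim a\mu/4$ and $L\sim A\log(1/\mu)$. It follows that $R^2/L\to0$ and $\log(L/R^2)\sim2\log(1/\mu)\sim2L/A$.

As $\mu\to1$, put $\sigma=\log(4/\mu')$. Then $\eK=\sigma+O(\mu'^2\sigma)$ and, up to errors $O(\mu'^4\sigma)$,
\[
\eE=1+\frac{\mu'^2}2\Big(\sigma-\frac12\Big),\qquad
\eK'=\frac\pi2\Big(1+\frac{\mu'^2}4\Big),\qquad
\eE'=\frac\pi2\Big(1-\frac{\mu'^2}4\Big).
\]
Substituting in $\pi L/b^2=\eK(\mu^2\eK'-\eE')+\eE\eE'$ gives $L=B(1-\mu'^2/2+O(\mu'^4\sigma))$, while $A=B(1-\mu'^2)$. Hence
\[
L-A\sim\tfrac12(B-A)\sim\tfrac12L\mu'^2=8Le^{-2\sigma},\qquad\frac{\pi R}{\sqrt{2L}}=\sigma-1+o(1).
\]

The ratio $R^2/L$ is a continuous function of $\mu$ alone, with limits $0$ and $\infty$. Multiplying $(a,b)$ by $c$ sends $(R,L)$ to $(cR,c^2L)$. So every pair $R,L>0$ occurs. It occurs only once, since it determines $U$ by extremality, and hence the support $[A,B]$ of $V''$. Thus $\mu\mapsto R^2/L$ is an increasing homeomorphism from $(0,1)$ onto $(0,\infty)$. This gives the continuity of $(a,b)$, and the expansions above give (iv).

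The scaling in (iii) follows from the definition. Increasing $R$ or $L$ enlarges the admissible class, so $V$ is monotone in both, and so is $A=\max\{\ell:V(\ell)=\ell\}$. For $0<c\le1$ the function $cU_{R,L}$ is $(cR,cL)$-admissible, so $cV_{R,L}\le V_{cR,cL}\le V_{R,L}\le L$. Together with monotonicity, this gives the uniform continuity in (iii). \qed

\section{Proof of Theorem~\ref{thm:grid}}\label{app:grid}

We use the Ohsawa--Takegoshi theorem~\cite{OT87} for a point in the plane. It states that for every subharmonic $\varphi$ on $\CC$ with $\varphi(0)>-\infty$ there is an entire $F$ with $F(0)=1$ and
\begin{equation}\label{eq:OT}
\int_\CC\frac{|F(\zeta)|^2e^{-\varphi(\zeta)}}{(1+|\zeta|^2)^2}\,dx\,dy\le C_0e^{-\varphi(0)},
\end{equation}
where $C_0$ is an absolute constant. Below, $c$ and $C$ depend only on $\eps$ and may change from line to line. Fix $1\le L\le N$ and $t\in\RR$, and put
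\[
U=U_{(1-\eps/3)R,L},\qquad M=R+\sqrt N\le2N,\qquad\Lambda=M/R\le C\sqrt N .
\]

\subsection{Construction of the Test Vector}

Apply~\eqref{eq:OT} to $\varphi(\zeta)=U(t+\zeta/M)$ and let $f_0(\zeta)=e^{U(t)/2}F(M(\zeta-t))$. The mean value inequality for $|F|^2$ on unit discs gives
\[
|f_0(\zeta)|^2\le C(1+M|\zeta-t|)^4\exp\Big(\max_{|\zeta'-\zeta|\le1/M}U(\zeta')\Big).
\]
By admissibility, $f_0$ has exponential type at most $(1-\eps/3)R$. If $\zeta=x+iy$ with $|y|\le1/M$, the maximum is at most $Q(x)+6$, by Lemma~\ref{lem:extremal} and because $Q$ is $\sqrt{2L}$-Lipschitz. Let $\delta=\eps R/36$ and
\[
f(\zeta)=f_0(\zeta)\Big(\frac{\sin\delta(\zeta-t)}{\delta(\zeta-t)}\Big)^{12}.
\]
Then $f$ has exponential type at most $R$, $|f(t)|^2=e^{U(t)}$, and
\begin{equation}\label{eq:fbound}
|f(x+iy)|^2\le C\Lambda^4e^{Q(x)}(1+R|x-t|)^{-20}\qquad\text{for }|y|\le1/M .
\end{equation}
In particular $\int|f|^2d\gamma\le C\Lambda^4/R$ and $\int|f|^2dx\le C\Lambda^4e^L/R$.

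By the Paley--Wiener theorem, $f(\eta)=\int_{-R}^Rh(x)e^{ix\eta}dx$ for some $h$ with $\|h\|_{L_2}^2\le C\Lambda^4e^L/R$. Define $\alpha_j=\int_{I_j}h$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:alpha}
\lambda\|\valpha\|^2\le\frac{2R\lambda}n\|h\|_{L_2}^2\le C\Lambda^4e^{L-N}.
\end{equation}
Each point of $I_j$ is within $R/n$ of $x_j$, and $n\ge e^N$ because $\lambda\ge1$. For real $\eta$ and large $N$, therefore,
\begin{equation}\label{eq:disc}
|\z(\eta)^*\valpha-f(\eta)|\le\frac{R|\eta|}n\|h\|_{L_1}\le\frac{CR\Lambda^2e^{L/2}}n|\eta|\le e^{-N/3}|\eta| .
\end{equation}

\subsection{Proof of Part (i)}

Let $|t|\le N$. Since $U(t)\ge0$, \eqref{eq:disc} gives $|\z(t)^*\valpha|^2\ge e^{U(t)}/4$. It also gives
\[
\valpha^*\mK\valpha=\int|\z(\eta)^*\valpha|^2d\gamma\le2\int|f|^2d\gamma+2e^{-2N/3}\le C\Lambda^4/R .
\]
Insert these bounds and~\eqref{eq:alpha} in~\eqref{eq:kappa}, and use $U(t)\ge V_{(1-\eps)R,L}(t^2/2)$. \qed

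\subsection{Proof of Part (ii)}

Take $L=N-10\log N$ and $t=a$, where $a^2/2=A((1-\eps/3)R,L)$. Then $|f(a)|=e^{a^2/4}$. For large $N$, Proposition~\ref{prop:profile}(iii) and (iv) give
\[
a^2/2\ge(1-\eps/3)^2A(R,N),\qquad A(R,N)\ge A(\eps,N)\ge N/\log N .
\]
Hence $a-t_0\ge N^{1/3}$.

By~\eqref{eq:fbound} and Cauchy's estimate, $|f'(x)|\le CM\Lambda^2e^{a^2/4}\le CN^2e^{a^2/4}$ for real $x$ with $|x-a|\le1/M$. So $|f|\ge e^{a^2/4}/2$ on $[a-cN^{-2},a]$, where the Gaussian density is at least $p(a)$. Thus $\int|f|^2d\gamma\ge cN^{-2}$, and by~\eqref{eq:disc},
\[
\valpha^*\mK\valpha\ge cN^{-2}.
\]
On the other hand, \eqref{eq:alpha} gives $\lambda\|\valpha\|^2\le CN^{-8}$. From~\eqref{eq:fbound} and~\eqref{eq:disc},
\[
\int_{|\eta|\le t_0}|\z(\eta)^*\valpha|^2d\gamma\le CN^2\int_{N^{1/3}}^\infty(1+\eps v)^{-20}dv+2e^{-2N/3}\le CN^{-4}.
\]
Rescaling $\valpha$ so that $\valpha^*\mK\valpha=1$ finishes the proof. \qed

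\section{Proof of Corollary~\ref{cor:upper}}\label{app:cor}

In (a), (b) and (d) we take $\bar s=\max(s_\lambda,1)$. By monotonicity it is enough to check~\eqref{eq:cond} or~\eqref{eq:logcond} with $V=V_{R,N}$, and we write $A,B$ for the parameters of this profile.

\paragraph{(a)} Here $A=o(N)$ by Proposition~\ref{prop:profile}(iv). Let $S=N^2\bar s\,(2eN/A)^A=\bar s\,n_\lambda^{o(1)}$. For large $N$ we have $\ell\le2N$, so $e^{V(\ell)}\le(2eN/A)^A$ and~\eqref{eq:cond} holds. If $d=O(N)$, apply Lemma~\ref{lem:sd} with $m=\lceil\delta N\rceil$ for a small fixed $\delta$. The second term tends to zero, and the first is $\exp(O(\delta\log(1/\delta)N))$. As $\delta$ is arbitrary, $\bar s=n_\lambda^{o(1)}$.

\paragraph{(b)} Lemma~\ref{lem:sd} with $m=\lceil2N/\log N\rceil$ gives $\log\bar s=o(N/\log N)$, since $d=o(m)$. We have $A\sim2N/\log N$, so the stated number of features has $\ell\sim(1+\eps/2)A$. By Proposition~\ref{prop:profile}(i),
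\[
\ell-V(\ell)\ge\big(\eps/2-\log(1+\eps/2)-o(1)\big)A,
\]
which implies~\eqref{eq:logcond}.

\paragraph{(c)} Take $R=r\sqrt N$ and $\bar s=\max(s_\lambda,n_\lambda^\beta)$, so that $L=(1-\beta+o(1))N$. Let $\theta'=\theta(r,\beta)+\eps$. Then $\ell=\theta'N+O(1)$, and Proposition~\ref{prop:profile}(iii) gives
\[
\ell-V_{R,L}(\ell)=\big(\theta'-V_{r,1-\beta}(\theta')+o(1)\big)N .
\]
Since $\theta'-V_{r,1-\beta}(\theta')>\beta$, condition~\eqref{eq:logcond} holds for large $N$.

\paragraph{(d)} Take $R=(1-\eps)R_*$. Lemma~\ref{lem:sd} gives $\log\bar s=O(\log N)$. By Proposition~\ref{prop:profile}(iv), $N-A\sim\frac12(B-A)\sim8e^{-2}N^\eps$, and $8e^{-2}>1$. So $\ell=N-N^\eps/2+O(1)$ lies in $[A,B]$, with $\ell-A\ge N^\eps/2$. Proposition~\ref{prop:profile}(ii) gives $\ell-V(\ell)=\Omega(N^\eps)$, which implies~\eqref{eq:logcond}. \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:modified}}\label{app:lower}

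\subsection{Unsampled Frequencies}

Suppose that $\valpha^*\mK\valpha=1$, and that a set $\mathcal B\subseteq\RR^d$ satisfies
\begin{equation}\label{eq:hidden}
\lambda\|\valpha\|^2+\int_{\RR^d\setminus\mathcal B}|\z(\veta)^*\valpha|^2d\gamma=O(N^{-2}).
\end{equation}
For any sampling density $q$, the left side is the expectation of what remains of $\valpha^*(\mZ\mZ^*+\lambda\mI)\valpha$ after the samples in $\mathcal B$ are deleted. If~\eqref{eq:spec} holds with $\Delta=1/2$, the full quadratic form is at least $1/2$. By a union bound and Markov's inequality, this has probability at most
\begin{equation}\label{eq:fail}
s\cdot q(\mathcal B)+O(N^{-2}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a), and of (b) for $\beta=0$]
Use the grid of radius $R$, which has $s_\lambda=O(R^2+N)$ by Lemma~\ref{lem:sd}. Apply Theorem~\ref{thm:grid}(ii) with a small fixed $\eps'$, and let $\mathcal B=\{|\eta|>t_0\}$. As $\gamma(\mathcal B)\le e^{-t_0^2/2}$, \eqref{eq:fail} shows that $N^{-1}\exp((1-\eps')A(R,N))$ features are needed. For fixed $R$ we have $A(R,N)\sim2N/\log N$. For $R=r\sqrt N$ we have $A(R,N)=\theta(r,0)N$.
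\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modified}]
For a unit vector $\vv\in\RR^d$, consider the points $x_j\vv$, where $(x_j)$ is the grid of radius $R$. Their kernel matrix is that of the grid, so $s_\lambda=O(R^2+N)$. Take $\valpha$ and $t_0$ from Theorem~\ref{thm:grid}(ii). Put $\varrho=\sqrt d+\sqrt{2N}$ and
\[
\mathcal B_{\vv}=\{\veta:\ \|\veta\|\le\varrho,\ |\vv^T\veta|>t_0\}.
\]
Gaussian concentration gives $\gamma(\|\veta\|>\varrho)\le e^{-N}$, and $|\z(\veta)^*\valpha|^2\le n\|\valpha\|^2=e^N\lambda\|\valpha\|^2$ for all $\veta$. The region $\|\veta\|>\varrho$ thus contributes at most $\lambda\|\valpha\|^2$ to the integral in~\eqref{eq:hidden}. Since $\vv^T\veta$ is standard normal under $\gamma$, Theorem~\ref{thm:grid}(ii) shows that~\eqref{eq:hidden} holds for every $\vv$.

Now let $\vv$ be uniform on the sphere. The spherical cap bound $\Pr(v_1>h)\le e^{-dh^2/2}$~\cite[Lemma 2.2]{Ball97} shows that each fixed $\veta$ lies in $\mathcal B_{\vv}$ with probability at most $2\exp(-dt_0^2/(2\varrho^2))$. By Fubini's theorem, some $\vv$ satisfies
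\[
q(\mathcal B_{\vv})\le2\exp\left(-\frac{(1-\eps)A(R,N)}{(1+\sqrt{2N/d})^2}\right).
\]
The theorem follows from~\eqref{eq:fail}.
\end{proof}

\subsection{One Frequency of Large Leverage}

If a classical sample has $\kappa(\veta_l)\ge2s$, then $(\mK+\lambda\mI)^{-1/2}\mZ\mZ^*(\mK+\lambda\mI)^{-1/2}$ has an eigenvalue of at least $2$, and~\eqref{eq:spec} fails.

Let $t_*$ be the largest absolute value among $s\le n_\lambda$ independent standard normal variables. For $H\ge1$,
\begin{equation}\label{eq:max}
\Pr\big(e^{t_*^2/2}<s/H\big)\le\exp(-cH/\sqrt N)
\end{equation}
with an absolute constant $c>0$. This is trivial if $s\le H$. Otherwise it follows from $\gamma(|\eta|\ge t)=\Omega(e^{-t^2/2}/(1+t))$ at $t^2/2=\log(s/H)\le N$. A union bound also gives $t_*\le2\sqrt N$ with probability $1-o(1)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Use the grid of radius $R=(1+\eps)R_*$, and apply Theorem~\ref{thm:grid}(i) with $\eps/3$ in place of $\eps$ and $L=N-\log R$. Since $(1-\eps/3)(1+\eps)>1$, Proposition~\ref{prop:profile}(iv) gives $L-A((1-\eps/3)R,L)\to0$. Using $V(\ell)\ge\min(\ell,A)$, we obtain $c_0=c_0(\eps)\in(0,1)$ such that
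\[
\kappa(t)\ge c_0\min\big(Re^{t^2/2},\,n_\lambda\big)\qquad\text{for }|t|\le N .
\]
Apply~\eqref{eq:max} with $H=c_0R/2$, for which $H/\sqrt N\to\infty$. With probability $1-o(1)$, some sample has $\kappa\ge\min(2s,c_0n_\lambda)$. This equals $2s$ whenever $s\le c_0n_\lambda/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b) for $\beta>0$]
Write $\theta=\theta(r,\beta)\le1$. We may assume $\eps<\theta$. Let $D=\lceil n_\lambda^\beta\rceil$, $n_1=\lfloor n/D\rfloor$ and $N_1=\log(n_1/\lambda)=(1-\beta)N+o(1)$. Let $(x_j)$ be the grid of $n_1$ points and radius $R=r\sqrt N-1$, with kernel matrix $\mK_1$ and associated function $\kappa_1$. The dataset consists of the points $(x_j,\mathbf e_i)\in\RR\times\RR^D$, where $\mathbf e_1,\dots,\mathbf e_D$ is the standard basis, together with $n-n_1D<D$ copies of the origin. Its radius is at most $r\sqrt N$.

The product points have kernel matrix $\mK_1\otimes\mK_2$, where $\mK_2=(1-e^{-1})\mI+e^{-1}\mathbf 1\mathbf 1^T\preceq D\mI$. By Lemma~\ref{lem:sd}, the statistical dimension of $\mK_1$ at ridge parameter $\lambda/D$ is $O(N)$. Each extra point adds at most $1$, by eigenvalue interlacing. So $s_\lambda=O(DN)=n_\lambda^{\beta+o(1)}$.

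Write a frequency as $(t,\vxi)$. Let $\mathbf w$ be the projection of $(e^{-i\xi_1},\dots,e^{-i\xi_D})$ onto $\mathbf 1^\perp$, where $\mK_2$ acts as $(1-e^{-1})\mI$. Testing~\eqref{eq:kappa} on vectors $\valpha\otimes\mathbf w$, padded with zeros, gives
\[
\kappa(t,\vxi)\ge\kappa_1(t)\|\mathbf w\|^2=\kappa_1(t)\,D\Big(1-\Big|\frac1D\sum_{m=1}^De^{-i\xi_m}\Big|^2\Big).
\]
Let $s\le n_\lambda^{\theta-\eps}$, and select the sample with the largest $|t|$. Its component $\vxi$ is still standard Gaussian. By the law of large numbers the last bracket tends in probability to $1-e^{-1}$.

Apply~\eqref{eq:max} with $H=N$, and Theorem~\ref{thm:grid}(i) with a small fixed $\eps'$ and $L=N_1$. As $V$ is nondecreasing and $1$-Lipschitz, with probability $1-o(1)$ the selected sample satisfies
\[
\log(\kappa/s)\ge\beta N+V_{(1-\eps')R,N_1}(\log s)-\log s-O(\log N).
\]
Since $\ell-V(\ell)$ is nondecreasing, Proposition~\ref{prop:profile}(iii) bounds the right side from below by
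\[
\big(\beta+V_{(1-\eps')r,1-\beta}(\theta-\eps)-(\theta-\eps)-o(1)\big)N .
\]
Because $\beta>0$, the definition of $\theta$ gives $\beta+V_{r,1-\beta}(\theta-\eps)>\theta-\eps$. By continuity the coefficient of $N$ is positive for small $\eps'$. So $\kappa\ge2s$ for large $N$, and~\eqref{eq:spec} fails.
\end{proof}

\end{document}
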